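# A cube-root law limits input discrimination in non-expanding networks with a noisy readout

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent networks near a critical point amplify weak inputs, but they do so unreliably. Simulations of random networks show that a finite observation time therefore favors subcritical tuning. They leave open how far from criticality a network should be, and whether another wiring or decoder avoids the trade-off. Here, we prove a limit for every decoder and every non-expanding network of binary neurons with probabilistic synapses. Non-expanding means that the matrix of transmission hazards has some $\ell^p$ operator norm at most one. If a random fraction $\mu$ of $N$ neurons is stimulated for $T$ steps and the output carries Gaussian noise $\sigma$, the expected number of discriminable inputs is at most of order $(\mu^2NT/\sigma)^{1/3}$. Homogeneous networks attain this order at the distance $\delta_*=[\mu/(\sigma^2NT)]^{1/3}$ from criticality, provided that $\mu\le\delta_*\le1/2$, enough neurons are stimulated, and $T$ and the in-degree are at least of order $1/\delta_*$. In fully connected networks that meet explicit size conditions, only distances of this order attain it. Without readout noise, a random fraction $\nu$ of a non-expanding network carries on average at most a fraction $2.3\sqrt\nu$ of the Fisher information in the input. An expanding feed-forward cascade with targeted input exceeds the cube-root limit.

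## Introduction

A sensory system must judge the strength of a stimulus from the spikes that arrive while the stimulus lasts. If these are too few to rise above the noise of the next processing stage, they have to be amplified first. Recurrent excitation is a natural amplifier, and its gain diverges at a critical point. Accordingly, the dynamic range of the mean response peaks at criticality in network models [1], across many topologies [2], and in cortical cultures [3].

A single trial, however, does not reveal the mean response. Azizpour, Priesemann, Zierenberg and Levina [4,5] therefore counted the inputs that can be told apart from a noisy output in time $T$. For a random network, they found that this number peaks below criticality. Their evidence is numerical for intermediate $T$ and mean-field for $T\to0$ and $T\to\infty$, and they left the role of topology open. Costs of high gain or strong coupling are also known for avalanche diodes [6], cooperative receptors [7] and Ising models [8]. In contrast, criticality makes information locally accessible in a fully connected network of Ising type [9]. These results concern particular models, and do not say whether the trade-off in excitable networks can be engineered away.

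In this work, we optimize over wiring, neuron rules, readout and decoder together. We prove an upper bound for all non-expanding networks (Theorem 1) and give conditions under which homogeneous subcritical networks attain it (Theorem 2). We then locate the optimal tuning of the fully connected network (Theorem 3) and show that an expanding network can do better (Proposition 4). Proofs are in the Methods and Supplementary Information.

We consider $N$ binary neurons with probabilistic synapses. At step $t$, neuron $i$ draws a set $R_i(t)$ of neurons whose synapses transmit, together with a Boolean rule $F_{i,t}$. Its new state is

$$s_i(t)=F_{i,t}\big((s_j(t-1))_{j\in R_i(t)},\,x_i(t)\big).$$

For $M=\mu N$ input neurons, the external spikes $x_i(t)$ are independent and occur with probability $q=1-e^{-h}$, where $h$ is the input rate. For the other neurons, $x_i(t)=0$. The pairs $(R_i(t),F_{i,t})$ are independent of each other and of the input, and their law depends only on $i$. We write $w_{ij}=\Pr(j\in R_i(t))<1$ and $W=(w_{ij})$.

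The rules may be nonlinear or inhibitory. If $F$ is the logical OR and synapses transmit independently, we obtain the usual branching network without a refractory period. If $F$ is the OR and $R_i(t)$ has at most one element, the recurrent activation probability is $\sum_jw_{ij}s_j$. This is the model of Refs. [4,5] up to its critical point, and we call such neurons *linear*.

The observer has access to $\nu N$ output neurons at times $1,\dots,T$. Input and output sets are independent, uniformly random, and known to the observer. Expectations and probabilities in the theorems refer to these sets, and to the wiring if it is random. In the *onset* protocol, the stimulus starts at $t=1$ from a state that does not depend on $q$. In the *stationary* protocol, it has always been present.

We study two readouts. A *noisy readout* is

$$\hat o=\frac{Y}{\nu NT}+\sigma Z .$$

Here $Z$ is standard Gaussian, and $Y$ is any scalar or vector function of the output spikes that moves by Euclidean distance at most one when one spike is added or removed. The spike count gives the output of Ref. [4]. We abbreviate $b=\sigma NT$. The *noise-free readout* consists of the complete output spike trains. We compare its Fisher information $J(q)$ with that of the input spikes in the window, $J_{\rm in}(q)=MT/[q(1-q)]$.

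To quantify discrimination, let $P_q$ be the law of $\hat o$ and fix $\varepsilon\in(0,1/2)$. Two inputs are *$\varepsilon$-discriminable* if an ideal observer confuses them with probability at most $\varepsilon$, that is, if $d_{\rm TV}(P_q,P_{q'})\ge1-2\varepsilon$. Following Ref. [4], $n_d$ is the largest $n$ for which some inputs $0=q_0<\dots<q_{n+1}=1$ are pairwise $\varepsilon$-discriminable, or zero if there are none. Let $L(q,q')$ be the total-variation length of the curve $u\mapsto P_u$ between $q$ and $q'$. It bounds both $n_d$ and the mutual information for any prior on finitely many inputs:

$$n_d\le\frac{L(0,1)}{1-2\varepsilon},\qquad I(\hat o;q)\le\log\big(1+L(0,1)\big).\tag{1}$$

The wiring enters our bound through one number. Let $H_{ij}=-\log(1-w_{ij})$ be the hazard matrix [10], and let $r=\|H\|_p$ be its $\ell^p$ operator norm for any one $p\in[1,\infty]$. We call the network *non-expanding* if $r\le1$. If all $w_{ij}\le1/K$ with $K\ge2$, then $r\le\|W\|_pK/(K-1)$. Up to a correction of order $1/K$, the condition thus covers three classes:

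- the incoming weights of each neuron sum to at most one ($p=\infty$), as in Refs. [4,5];
- the outgoing weights of each neuron sum to at most one ($p=1$);
- $W$ is symmetric with largest eigenvalue at most one ($p=2$).

The relevant scales are

$$\delta_*(q)=\Big(\frac{qMT}{b^2}\Big)^{1/3},\qquad \delta_*=\delta_*(1)=\Big(\frac{\mu}{\sigma^2NT}\Big)^{1/3},\qquad n_*=\sqrt{\delta_*MT}=\Big(\frac{\mu^2NT}{\sigma}\Big)^{1/3}.$$

**Theorem 1 (limit for all wirings and decoders).** *At onset, let $\xi=2\max\{r-1,0\}$. In the stationary protocol, assume $r<1$ and let $\xi=[6+3\log(2/(1-r))]/T$.*

*(a) Every noisy readout satisfies*

$$\mathbb E\,L(0,1)\le4\sqrt{MT\max\{\delta_*,\xi\}},\tag{2}$$

$$\mathbb E\,L(q,q')\le4(q'-q)\sqrt{MT\max\{\delta_*(q'),\xi\}/q'}\qquad(0\le q<q'\le\tfrac12).\tag{3}$$

*(b) At onset, the noise-free readout satisfies $\mathbb E\,J(q)\le1.6\,(\sqrt{2\nu}+\xi)\,J_{\rm in}(q)$.*

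*For $p=1$, these bounds also hold for every fixed input set.*

Whenever $\xi\le\delta_*$, and so for every non-expanding network at onset, we obtain

$$\mathbb E\,n_d\le\frac{4}{1-2\varepsilon}\Big(\frac{\mu^2NT}{\sigma}\Big)^{1/3},\qquad \mathbb E\,I(\hat o;q)\le\log(1+4n_*).$$

The input spikes themselves resolve of order $\sqrt{MT}$ levels. At fixed readout noise, the limit for the output grows only as $T^{1/3}$.

The reason lies in the avalanches that input spikes trigger. In a non-expanding network, at most a fraction of order $x^{-1/2}$ of them exceed size $x$, and the others contribute a gain of at most order $x^{1/2}$. Large avalanches are too rare to sample the input well, while small ones are lost in the readout noise. The two limits balance at $x=\delta_*^{-2}$.

As a next step, we show that the bound is attained. Consider linear neurons with $W=\lambda P$, where $P$ is a stochastic matrix with entries at most $1/K$, independent of the input and output sets. The distance to criticality is $\delta=1-\lambda$. Let $Y$ be the output spike count, and let the network be stationary or start from silence. The number

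$$\kappa=\frac{\delta^2}{\nu^2N}\,\mathbb E\,\big\|(I-W^{\top})^{-1}\mathbf 1_{\rm out}\big\|_2^2$$

measures how unevenly neurons influence the output. It equals one if $\nu=1$ and the network is *homogeneous*, by which we mean that $P$ is doubly stochastic. If $1/K\le\delta^2\le\nu$, then $\kappa\le8$ both for homogeneous networks and for the random network with fixed in-degree $K$ of Ref. [4].

**Theorem 2 (attainment).** *Assume $\delta\le1/2$, $\delta T\ge2$, $\delta K\ge1$ and $M\ge100\kappa$. Put $\bar q=\delta/[96(\delta+\mu)]$. With probability at least $1/2$, all pairs $0\le q<q'\le\bar q$ with*

$$q'-q\ge\frac{16}{\sqrt\varepsilon}\left[\frac{\delta b}{MT}+\sqrt{\frac{6\kappa q'}{\delta MT}}\right]\tag{4}$$

*are $\varepsilon$-discriminable. On the same event, $J(q)\ge\delta MT/(384\kappa q)$ at onset for $0<q\le\bar q$. If also $\delta\ge\mu$, then on this event*

$$n_d+2\ge c\min\Big\{\frac{MT}{\delta b},\sqrt{\delta MT}\Big\},\tag{5}$$

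*where $c>0$ depends only on $\varepsilon$ and $\kappa$.*

The two terms in Eq. (5) express sensitivity and confidence, and both equal $n_*$ at $\delta=\delta_*$. If $\delta_*\ge\mu$ and the hypotheses hold at this tuning, every homogeneous wiring thus reaches the cube-root limit up to a constant. For example, $N=10^4$, $M=100$ and $\sigma=10^{-3}$ give $\delta_*=T^{-1/3}$ and $n_*=10\,T^{1/3}$, with $\mu\le\delta_*\le1/2$ for $8\le T\le10^6$. Likewise, where the hypotheses permit these tunings, $\delta=\delta_*(q')$ matches the local bound (3), and $\delta=\sqrt\nu$ matches Theorem 1(b). These last two statements concern inputs below $\bar q$ and do not need $\delta\ge\mu$.

An ideal observer might still do equally well at other tunings by using more than the mean and variance of the response. For the fully connected network, we can exclude this.

**Theorem 3 (optimal distance).** *Let the neurons be linear with $w_{ij}=\lambda/N$, $0<\delta\le1/2$ and $M\ge2$.*

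*(a) For the noisy spike count with $\nu=1$, in either protocol,*

$$L(q,q')\le\frac{MT(q'-q)}{\delta b},\qquad n_d\le C\Big[\sqrt{\delta MT}+\sqrt{M\log N}+\sqrt T+N^{1/3}\Big],$$

*where $C$ depends only on $\varepsilon$.*

*(b) At onset, for $\nu\le1/2$ and $2/M\le q<1$,*

$$\frac{\mathbb E\,J(q)}{J_{\rm in}(q)}\le\min\Big\{\frac\nu\delta,\ \nu+16\delta+\frac{8\log(N+1)}T\Big\}.$$

Suppose that $\mu\le\delta_*\le1/2$ and $n_*/(\sqrt{M\log N}+\sqrt T+N^{1/3})\to\infty$. Then Theorem 2 applies at $\delta_*$, and Theorem 3(a) shows that $n_d$ has its maximal order only if

$$1-\lambda\asymp\Big(\frac{\mu}{\sigma^2NT}\Big)^{1/3}.$$

Without readout noise, the optimum behaves differently. Let $\nu\to0$ and $T\sqrt\nu/\log N\to\infty$, with $M\ge800$ and $2/M\le q\le\sqrt\nu/[96(\sqrt\nu+\mu)]$. Theorems 2 and 3(b) then place the maximum of $\mathbb E\,J$ at $1-\lambda\asymp\sqrt\nu$. A longer observation does not move this optimum toward criticality.

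Let us now turn to the dynamic range $\Delta=10\log_{10}(h^{\rm right}/h^{\rm left})$. Here $h^{\rm left}$ is the smallest rate discriminable from $0$, and $h^{\rm right}$ is the largest rate discriminable from $\infty$. If $\xi\le b^{-1/2}$ and $n_*$ is large, then with probability at least $0.9$,

$$\Delta\le15\log_{10}n_*+O(\log\log n_*).\tag{6}$$

The leading term is attained at $\delta=b^{-1/2}=\delta_*/\sqrt{n_*}$, if this tuning satisfies $\delta\ge\mu$ and the hypotheses of Theorem 2. The network of Theorem 3(a) tuned to $\delta_*$ reaches at most $10\log_{10}n_*+O(\log\log n_*)$. In this regime, optimal resolution costs at least a third of the attainable dynamic range, to leading order. This agrees with the separation of the two optima seen in Refs. [4,5].

Finally, the condition on $r$ cannot be replaced by a condition on the largest eigenvalue.

**Proposition 4 (expanding cascade).** *Arrange linear neurons in layers $\ell=0,\dots,D$ of sizes $M2^\ell$, with $M\ge2$. Give the input to layer $0$, and connect each neuron of layer $\ell$ to each neuron of layer $\ell+1$ with weight $1/(M2^\ell)$. All eigenvalues of $W$ are zero. For onset from silence, $T\ge2D$ and the noisy spike count with $\nu=1$,*

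$$n_d+2\ge c\min\{1/\sigma,\sqrt{MT}\},$$

*where $c>0$ depends only on $\varepsilon$.*

At $\sigma=(MT)^{-1/2}$, the cascade resolves of order $\sqrt{MT}$ inputs, whereas $n_*=\mu^{1/3}\sqrt{MT}$.

## Discussion

To summarize, the trade-off between sensitivity and confidence holds throughout the class of non-expanding networks. In the regime of Theorem 2, a homogeneous, slightly subcritical network is optimal in this class up to a constant. Modules, hierarchies and ensembles [11] may serve several input ranges at once, but they remain subject to Theorem 1. Exceeding the cube-root limit at onset requires expansion, or inputs aimed at neurons with large outgoing weight. This parallels the advantage of non-normal connectivity for memory and communication in linear Gaussian networks [12,13].

Our argument also links discrimination to avalanche exponents without any norm condition. Suppose that, at onset, the avalanche of each input site exceeds size $x$ with probability $O(x^{1-\tau})$, where $1<\tau<2$. Then $\mathbb E\,V=O(MT\theta^{\tau-1})$ in Lemma 5 below. Optimizing $\theta$ gives $\mathbb E\,n_d=O\big((MTb^{1-\tau})^{1/(3-\tau)}\big)$, which scales as $T^{(2-\tau)/(3-\tau)}$. The cube root corresponds to $\tau=3/2$.

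Several questions remain open. Our bounds match only up to constants, and we locate the optimum only for the fully connected network. For $\delta_*<\mu$, the spike count saturates and its ceiling of order $1/\sigma$ lies below $n_*$. We do not locate the maximum of $n_d$ in that regime, which includes the simulations of Ref. [4] for $T>25$. Refractory periods and other internal neuronal memory are not covered. Networks with many reliable synapses per neuron have large $r$, so Theorem 1 does not constrain them.

## References

1. O. Kinouchi and M. Copelli, Nat. Phys. **2**, 348 (2006).
2. D. B. Larremore, W. L. Shew, and J. G. Restrepo, Phys. Rev. Lett. **106**, 058101 (2011).
3. W. L. Shew, H. Yang, T. Petermann, R. Roy, and D. Plenz, J. Neurosci. **29**, 15595 (2009).
4. S. Azizpour, V. Priesemann, J. Zierenberg, and A. Levina, *Available observation time regulates optimal balance between sensitivity and confidence*, arXiv:2307.07794 (2023).
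5. S. Azizpour, V. Priesemann, J. Zierenberg, and A. Levina, *Finite integration time can shift optimal sensitivity away from criticality*, arXiv:2602.09491 (2026).
6. R. J. McIntyre, IEEE Trans. Electron Devices **13**, 164 (1966).
7. M. Skoge, Y. Meir, and N. S. Wingreen, Phys. Rev. Lett. **107**, 178101 (2011).
8. M. Meijers, S. Ito, and P. R. ten Wolde, Phys. Rev. E **103**, L010102 (2021).
9. P. Wang, Y.-X. Zhang, H.-T. Ding, and L.-C. Kwek, *Criticality concentrates extensive sensing information into a local readout*, arXiv:2610.15364 (2026).
10. R. Lemonnier, K. Scaman, and N. Vayatis, *Spectral bounds in random graphs applied to spreading phenomena and percolation*, arXiv:1603.07970 (2016).
11. J. Zierenberg, J. Wilting, V. Priesemann, and A. Levina, Phys. Rev. Res. **2**, 013115 (2020).
12. S. Ganguli, D. Huh, and H. Sompolinsky, Proc. Natl. Acad. Sci. USA **105**, 18970 (2008).
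13. G. Baggio, V. Rutten, G. Hennequin, and S. Zampieri, *Efficient communication over complex dynamical networks: the role of matrix non-normality*, arXiv:1904.02447 (2019).
14. Y. Polyanskiy and Y. Wu, *Strong data-processing inequalities for channels and Bayesian networks*, in *Convexity and Concentration* (Springer, 2017).
15. R. O'Donnell and R. A. Servedio, SIAM J. Comput. **37**, 827 (2007).
16. M. Aizenman and D. J. Barsky, Commun. Math. Phys. **108**, 489 (1987).
17. R. A. Holley and T. M. Liggett, Ann. Probab. **3**, 643 (1975).

## Methods

**Measures of discriminability:** Summing total-variation distances over consecutive inputs gives the first bound in Eq. (1). For the second, let $f_0,\dots,f_n$ be the output densities for increasing inputs. Then $\max_kf_k\le f_0+\sum_k(f_{k+1}-f_k)_+$, so $m=\int\max_kf_k\le1+L(0,1)$. Each $f_k$ has relative entropy at most $\log m$ with respect to the density $\max_kf_k/m$. Hence $I(\hat o;q)\le\log m$.

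**Avalanches bound the sensitivity:** Draw an arrow from site $(j,t-1)$ to site $(i,t)$ whenever $j\in R_i(t)$. The *avalanche* of a site $k$ consists of $k$ and all sites reachable from it. Let $S_k$ be the number of its sites at times $1,\dots,T$, and let $S_k^{\rm out}$ count those among them that belong to output neurons. Avalanches do not depend on the input spikes, and changing $x_k$ changes states only within the avalanche of $k$.

Bounding information by percolation [14] and bounding a derivative by Cauchy–Schwarz [15] are known ideas. The following lemma combines them with the smoothing provided by the readout noise.

**Lemma 5.** *Fix the input and output sets, a finite stimulus period and $\theta>0$. Let $c_k=1-\exp(-\theta S_k^{\rm out}/\nu)$ and $V=\sum_k\mathbb E\,c_k$, summed over stimulated sites. For every measurable set $\mathcal B$ and $0<q<1$,*

$$\Big|\frac{d}{dq}P_q(\mathcal B)\Big|\le\frac12\sqrt{\frac{V}{q(1-q)}}+\frac{V}{\sqrt{2\pi}\,\theta b}.\tag{7}$$

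*Proof.* Condition on the initial state and on all pairs $(R,F)$. This fixes the $c_k$. Let $\phi(x)\in[0,1]$ be the probability that $\hat o\in\mathcal B$ given the input spikes $x$. Let $D_k\phi$ be its change when $x_k$ goes from $0$ to $1$. Two standard Gaussians whose centers are a distance $y$ apart have total-variation distance at most $y/\sqrt{2\pi}$. Therefore

$$|D_k\phi|\le\frac{S_k^{\rm out}}{\sqrt{2\pi}\,\nu b}.$$

Differentiating the product measure gives

$$\frac{d}{dq}\mathbb E\phi=\sum_k\mathbb E D_k\phi,\qquad \mathbb ED_k\phi=\frac{\mathbb E[(\phi-\frac12)(x_k-q)]}{q(1-q)}.$$

Split each term with weights $c_k$ and $1-c_k$. By Cauchy–Schwarz, independence of the $x_k$, and $c_k^2\le c_k$,

$$\Big|\sum_kc_k\,\mathbb ED_k\phi\Big|\le\frac12\sqrt{\frac{\sum_kc_k}{q(1-q)}}.$$

Since $ze^{-z}\le1-e^{-z}$,

$$\Big|\sum_k(1-c_k)\,\mathbb ED_k\phi\Big|\le\frac{\sum_kc_k}{\sqrt{2\pi}\,\theta b}.$$

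Averaging over the conditioning and applying Jensen's inequality proves Eq. (7). ∎

**Avalanches of non-expanding networks:** Let $v_j(t)=\mathbb E[1-e^{-\theta S_{(j,t)}}]$. Let $p'$ be the exponent conjugate to $p$, and let $\|\cdot\|$ be the $L^{p'}$ norm for the uniform probability measure on neurons. The next lemma is a time-resolved $\ell^p$ version of the hazard bound in Ref. [10, Theorem 3]. Its proof uses a ghost field [16].

**Lemma 6.** *With the sum taken over the stimulus period, $\sum_t\|v(t)\|\le T(\sqrt{2\theta}+\xi)$.*

*Proof.* Put $\theta_t=\theta$ for $1\le t\le T$ and $\theta_t=0$ otherwise. Mark each site $(j,t)$ independently with probability $1-e^{-\theta_t}$. Let $B_j(t)$ indicate that its avalanche contains a mark, so that $\mathbb EB_j(t)=v_j(t)$. The sets $R_i(t+1)$ are independent of each other and of $B(t+1)$. Thus, by Jensen's inequality,

$$1-v_j(t)=\mathbb E\exp\Big(-\theta_t-\sum_iH_{ij}B_i(t+1)\Big)\ge\exp\big(-\theta_t-(H^\top v(t+1))_j\big).$$

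Using $-\log(1-v)\ge v+v^2/2$, we get $v(t)+v(t)^2/2\le\theta_t+H^\top v(t+1)$ entrywise.

For nonnegative $v$, we have $\|v+v^2/2\|\ge\|v\|+\|v\|^2/2$. This is clear for $p'=\infty$. For finite $p'$, pair $v+v^2/2$ with $(v/\|v\|)^{p'-1}$, which has dual norm one, and use that the $L^{p'+1}$ norm dominates the $L^{p'}$ norm. Since $\|H^\top\|_{p'}=r$, the numbers $y_t=\|v(t)\|\in[0,1]$ satisfy

$$y_t+y_t^2/2\le\theta_t+ry_{t+1},\qquad y_{T+1}=0.\tag{8}$$

The value $\bar y=\sqrt{2\theta}+2\max\{r-1,0\}$ obeys $\theta+r\bar y\le\bar y+\bar y^2/2$. Backward induction gives $y_t\le\bar y$, which settles the onset protocol.

Now let $r<1$ and $t\le0$. If $y_t>0$, Eq. (8) gives $1/y_t-1/y_{t+1}\ge1/(2+y_t)\ge1/3$. Hence $y_{1-m}\le3/m$ for $m\ge1$. We also have $y_t\le ry_{t+1}$. Using the first bound up to $m_0=\lceil1/(1-r)\rceil$ and the second thereafter gives

$$\sum_{t\le0}y_t\le3(1+\log m_0)+3\le T\xi.\qquad∎$$

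**Proof of Theorem 1:** Averaging $S_k^{\rm out}/\nu$ over the output set gives $S_k$. By concavity, the average of $c_k$ is at most $1-e^{-\theta S_k}$. The sum of $v_j(t)$ over a random input set has mean at most $M\|v(t)\|$. For $p=1$, this bound holds for each input set. Lemma 6 therefore gives

$$\mathbb E\,V\le MT(\sqrt{2\theta}+\xi).$$

Integrating Eq. (7) bounds $L$. This remains true in the stationary protocol. Indeed, the window depends on the state at time $-t_0$ with probability at most $Ny_{-t_0}/(1-e^{-\theta})$, which tends to zero. The output laws for finite stimulus periods thus converge in total variation.

For Eq. (3), put $\gamma=\max\{\delta_*(q'),\xi\}$ and $\theta=\gamma^2$. Then $\mathbb E\,V\le(1+\sqrt2)MT\gamma$. For $q'\le1/2$, the integral of $1/(2\sqrt{u(1-u)})$ over $[q,q']$ is at most $(q'-q)\sqrt{2/q'}$. Hence

$$\frac{\mathbb E\,L(q,q')}{q'-q}\le2.2\sqrt{\frac{MT\gamma}{q'}}+\frac{MT}{\gamma b}.$$

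Since $\gamma^3\ge q'MT/b^2$, the last term is at most $\sqrt{MT\gamma/q'}$. This proves Eq. (3). For Eq. (2), take $\gamma=\max\{\delta_*,\xi\}$ and integrate over $[0,1]$. The coefficient $2.2$ is then replaced by $\frac\pi2\sqrt{1+\sqrt2}<2.5$.

For (b), give the observer the initial state, all pairs $(R,F)$, and every $x_k$ with $S_k^{\rm out}\ge1$. These determine the output spikes, so

$$J(q)\le\frac{\sum_k\Pr(S_k^{\rm out}\ge1)}{q(1-q)}.\tag{9}$$

Given the avalanche, a random output set meets it with probability at most $\min\{1,\nu S_k\}\le1.6(1-e^{-\nu S_k})$. Lemma 6 with $\theta=\nu$ completes the proof. ∎

**Mean and variance for linear neurons:** Each site now has at most one incoming arrow, and hence a single ancestral line, as in the voter model [17]. In the stationary state or after a silent start, a site is active exactly when its line contains an input spike. Let $m_z$ be the number of stimulated sites on the line of $z$. Then $\mathbb EY=\sum_z\mathbb E[1-(1-q)^{m_z}]$, summed over output sites in the window. By Bernoulli's inequality,

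$$X_1-qX_2\le\frac{d}{dq}\mathbb EY\le X_1,\qquad X_1=\sum_z\mathbb E\,m_z,\quad X_2=\sum_z\mathbb E[m_z(m_z-1)].\tag{10}$$

For the variance, let $\Gamma=(I-W)^{-1}$, $g=\Gamma^\top\mathbf 1_{\rm out}$ and $\rho=\Gamma\mathbf 1_{\rm in}$. With $Q=I-q\,{\rm diag}(\mathbf 1_{\rm in})$, the dynamics reads

$$s(t)=q\mathbf 1_{\rm in}+QWs(t-1)+\zeta(t).$$

Given the past, the $\zeta_i(t)$ are centered and independent across $i$. They are therefore all uncorrelated, with variances at most $\mathbb Es_i(t)\le q\rho_i$. Iterating gives

$$Y-\mathbb EY=\sum_{i,u}g_i(u)\zeta_i(u),\qquad g(u)=\sum_{t=\max\{1,u\}}^T\big((QW)^\top\big)^{t-u}\mathbf 1_{\rm out}.$$

Since $0\le g_i(u)\le g_i$ and $\sum_ug_i(u)\le Tg_i$, we obtain

$${\rm Var}\,Y\le qX_3,\qquad X_3=T\sum_i\rho_ig_i^2.\tag{11}$$

**Proof of Theorem 2:** We estimate $X_1,X_2,X_3$ over the random sets and wiring. By definition, $\mathbb E\|g\|_2^2=\kappa\nu^2N/\delta^2$.

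First, $X_1$ is the sum over the input set of the entries of $G=\sum_{t=1}^T\sum_k(W^\top)^k\mathbf 1_{\rm out}$. Here $0\le k<t$ at onset, and $k\ge0$ in the stationary protocol. In both cases $G\le Tg$ and, because $\delta T\ge2$,

$$\sum_jG_j\ge\nu N\sum_{t=1}^T\frac{1-\lambda^t}\delta\ge\frac{\nu NT}{2\delta}.$$

Given the wiring and output set, $X_1$ has mean at least $\nu MT/(2\delta)$ and variance at most $\mu T^2\|g\|_2^2$. By Chebyshev's inequality, $X_1\ge\nu MT/(4\delta)$ except with probability at most $16\kappa/M\le0.16$.

Second, an ancestral line survives $l$ steps with probability $\lambda^l$. Given survival, its steps $k<l$ visit the same neuron with probability at most $1/K$. Both visit input neurons with probability at most $\mu^2+\mu/K$. Using $1/K\le\delta$,

$$\mathbb EX_2\le2\nu NT\,(\mu^2+\mu/K)\sum_{l\ge1}l\lambda^l\le2\nu MT(\mu+\delta)/\delta^2.$$

Third, each $\rho_i$ has mean $\mu/\delta$ over the input set, so $\mathbb EX_3=\kappa\nu^2MT/\delta^3$.

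By Markov's inequality, each of $X_2$ and $X_3$ exceeds six times its bound with probability at most $1/6$. With probability at least $1/2$, Eqs. (10) and (11) therefore give, for all $q\le\bar q$,

$$\frac{d}{dq}\mathbb EY\ge\frac{\nu MT}{8\delta},\qquad{\rm Var}\,Y\le\frac{6\kappa\nu^2qMT}{\delta^3}.$$

The Cramér–Rao inequality gives the bound on $J$.

To discriminate $q$ from $q'$, threshold $Y+\nu bZ$ midway between the two means. By Chebyshev's inequality, each error probability is at most $4(\nu^2b^2+{\rm Var}\,Y)$ divided by the squared difference of the means. Under Eq. (4), this is at most $\varepsilon$.

Finally, $\delta\ge\mu$ implies $\bar q\ge1/192$. Starting at $0$, space inputs in $[0,\bar q]$ by the right side of Eq. (4) evaluated at $q'=1$. The count increases stochastically with $q$, so the threshold tests remain valid when the last input is replaced by $1$. This gives Eq. (5). ∎

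**Proof of Theorem 3:** For $\nu=1$, we have $X_1\le MT/\delta$. Coupling the input spikes monotonically and using Eq. (10) gives $d_{\rm TV}(P_q,P_{q'})\le MT(q'-q)/(\sqrt{2\pi}\,\delta b)$. This proves the first bound in (a). The first bound in (b) follows from Eq. (9) and $\mathbb ES_k\le1/\delta$.

For the remaining bounds, run the network for $T'$ steps from any initial law that does not vary with $q$. Fix a set $O$ of at most $N/2$ neurons. Reveal the initial state, all spikes in $O$, and the number of spikes outside $O$ at each step. This record determines the total activity $A_t$, and the law of its next entry depends on the past only through $A_t$. Its Fisher information is therefore a sum of expected one-step terms.

Given $A_{t-1}$, write

$$a=\lambda A_{t-1}/N,\qquad a_{\rm in}=a+q(1-a),\qquad\bar a=a+\mu q(1-a).$$

These are the firing probabilities of non-input neurons and input neurons, and their network average. Each input neuron in $O$ contributes at most $1/[q(1-q)]$ to the one-step information. Outside $O$, let there be $M'$ input neurons and $n$ others. Their count is ${\rm Bin}(M',a_{\rm in})+{\rm Bin}(n,a)$, and we bound its information $J'$ in two ways.

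Revealing the first summand gives $J'\le M'(1-a)/[(1-q)a_{\rm in}]$.

Alternatively, the $q$-derivative of the law of the count is $M'(1-a)$ times its derivative with respect to the firing probability of one input neuron. Removing the other input neurons from the sum can only increase the information about that probability. With $\beta$ the mass function of ${\rm Bin}(n,a)$ and $a>0$, this gives

$$J'\le M'^2(1-a)^2\sum_k\frac{(\beta_{k-1}-\beta_k)^2}{(1-a_{\rm in})\beta_k+a_{\rm in}\beta_{k-1}}\le\frac{M'^2(1-a)}{(1-q)(n+1)a}.$$

For the last step, the denominator in the sum is at least $(1-q)[(1-a)\beta_k+a\beta_{k-1}]$. The bracket is the mass function of ${\rm Bin}(n+1,a)$. Its $a$-derivative is $(n+1)(\beta_{k-1}-\beta_k)$, and its Fisher information is $(n+1)/[a(1-a)]$.

Since $M'+n\ge N/2$, we have $M'a_{\rm in}+na\ge M'N\bar a/(2M)$. The two bounds thus combine to

$$J'\le\frac{2M'^2(1-a)}{(1-q)(M'a_{\rm in}+na)}\le\frac{4M\mu}{1-q}\,\frac{1-a}{\bar a}.\tag{12}$$

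To sum this over time, let $U_t=\log[(A_t+1)/(N+1)]\in[-\log(N+1),0]$. Given $A_{t-1}$, the inequality of arithmetic and geometric means yields

$$\mathbb E\frac1{A_t+1}=\int_0^1\mathbb Ez^{A_t}\,dz\le\int_0^1(1-\bar a+\bar az)^N dz\le\frac1{(N+1)\bar a}.$$

Hence $\mathbb E[U_t\mid A_{t-1}]\ge\log\bar a$. Also, $\lambda e^{U_{t-1}}\le a+(1-a)/(N+1)$. Using $\log z\ge1-1/z$,

$$\mathbb E[U_t\mid A_{t-1}]-U_{t-1}\ge\log\lambda+\Big(\mu q-\frac1{N+1}\Big)\frac{1-a}{\bar a}.$$

For $q\ge2/M$, the factor in parentheses is at least $\mu q/2$. Moreover, $\log\lambda\ge-2\delta$. Summing over time and using Eq. (12) gives

$$\sum_t\mathbb EJ'\le\frac{8M\,[2\delta T'+\log(N+1)]}{q(1-q)}.\tag{13}$$

For (b), take $T'=T$ and let $O$ be the output set, which contains $\nu M$ input neurons on average.

For (a), take $O$ empty. The total-variation speed of a family of laws is at most half the square root of its Fisher information. We use Eq. (13) for $q\ge2/M$ and the input information $MT'/[q(1-q)]$ for smaller $q$. This gives a speed bound, uniform in the initial law, whose integral over $[0,1]$ is at most

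$$\pi\sqrt{2M[2\delta T'+\log(N+1)]}+\pi\sqrt{T'/2}.\tag{14}$$

With $T'=T$, this proves (a) at onset. Section A below completes the stationary case.

## Supplementary Information

### A. Stationary fully connected networks

Let $q_0<\dots<q_{n+1}$ be discriminable inputs. Couple their stationary processes monotonically, using the same arrows. Fix an integer $m\ge1$. For each $k$, consider a hybrid process driven by $q_k$ up to time $-m$ and by $q_{k+1}$ afterwards.

The total-variation distances between $P_{q_k}$ and the output law of the $k$th hybrid sum to at most the expression (14) with $T'=T+m$.

Let $\mathcal A_m$ be the set of neurons at time $-m$ that lie on ancestral lines of sites at time $0$. It is independent of the states at time $-m$. The hybrid agrees with the $q_{k+1}$ process throughout the window unless the two differ on $\mathcal A_m$ at time $-m$. By monotonicity, each neuron differs for at most one $k$. The distances between the hybrids and $P_{q_{k+1}}$ therefore sum to at most $\mathbb E|\mathcal A_m|$.

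Put $z_m=\mathbb E|\mathcal A_m|/N$. Then $z_{m+1}\le\lambda z_m$, so $z_m\le\lambda^m$. Given $\mathcal A_m$, a neuron is absent from $\mathcal A_{m+1}$ with probability $(1-\lambda/N)^{|\mathcal A_m|}$. As in Lemma 6, Jensen's inequality gives

$$z_{m+1}(1+z_{m+1}/2)\le(1+2/N)\,z_m.$$

While $z_{m+1}\ge8/N$, this implies $z_{m+1}(1+z_{m+1}/5)\le z_m$, and hence $1/z_{m+1}\ge1/z_m+1/6$. Thus

$$\mathbb E|\mathcal A_m|\le\min\{N\lambda^m,\ 8+6N/m\}.$$

If $\delta\ge1/M$, choose $m=\lceil\delta^{-1}\log N\rceil$. Otherwise, choose $m=\lceil N^{2/3}\rceil$. In both cases the two sums of distances total $O(\sqrt{\delta MT}+\sqrt{M\log N}+\sqrt T+N^{1/3})$. They also total at least $(n+1)(1-2\varepsilon)$, which completes Theorem 3. ∎

### B. Bounds on $\kappa$

For doubly stochastic $P$, we have $\Gamma^\top\mathbf 1=\mathbf 1/\delta$. Hence $\kappa=1$ when $\nu=1$.

In the random network, each row of $P$ independently puts weight $1/K$ on a uniformly chosen set of $K$ neurons. The quantity $N^{-2}\,\mathbb E\|(P^\top)^k\mathbf 1\|_2^2$ is the probability that two walks from uniform starts, independent given $P$, coincide at step $k$. Until a neuron is visited twice, every new position is uniform. A repetition among the first $2k$ positions therefore has probability at most $2k^2/N$. Without one, the walks coincide at step $k$ with probability $1/N$. With one, they do so with probability at most $1/K$. By Cauchy–Schwarz,

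$$\mathbb E\|\Gamma^\top\mathbf 1\|_2^2\le\frac N\delta\sum_{k\ge0}\lambda^k\Big(1+\frac{2k^2}K\Big)\le\frac N{\delta^2}\Big(1+\frac4{K\delta^2}\Big).$$

Now assume $1/K\le\delta^2\le\nu$. In either network, $\Gamma_{ij}\le\mathbf 1_{i=j}+1/(K\delta)$ and $\sum_j\Gamma_{ij}=1/\delta$, so $\sum_j\Gamma_{ij}^2\le3$. Averaging over the output set gives

$$\mathbb E\|g\|_2^2\le\nu^2\,\mathbb E\|\Gamma^\top\mathbf 1\|_2^2+3\nu N\le8\nu^2N/\delta^2,$$

that is, $\kappa\le8$.

### C. Dynamic range

Let $\Lambda=MT/\sqrt b=n_*^{3/2}$ be large. If $\xi\le b^{-1/2}$ and $q\le1/\Lambda$, Eq. (3) gives $\mathbb E\,L(0,q)\le4\sqrt{\Lambda q}$. The same holds for $L(1-q,1)$, since Eq. (7) is symmetric in $q$ and $1-q$. For small $c=c(\varepsilon)$ and $q=c/\Lambda$, Markov's inequality makes both lengths smaller than $1-2\varepsilon$ with probability at least $0.9$. Then $h^{\rm left}\ge c/\Lambda$ and $h^{\rm right}\le\log(\Lambda/c)$, which proves Eq. (6).

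At $\delta=b^{-1/2}\ge\mu$, the right side of Eq. (4) is $O(1/\Lambda+\sqrt{q'/\Lambda})$. For a large constant $C'$ and large $\Lambda$, the pairs $(0,C'/\Lambda)$ and $(\bar q/2,\bar q)$ satisfy that condition. By monotonicity, the second threshold test also separates $\bar q/2$ from $1$. On the event of Theorem 2, we thus have $\Delta\ge10\log_{10}\Lambda-O(1)$.

At $\delta=\delta_*$, Theorem 3(a) gives $L(q,q')\le n_*(q'-q)$. Hence $h^{\rm left}\ge(1-2\varepsilon)/n_*$ and $h^{\rm right}\le\log[n_*/(1-2\varepsilon)]$, which gives the bound stated for this tuning.

### D. Feed-forward cascade

Here $N=M(2^{D+1}-1)$. A neuron in layer $\ell$ has mean activity $q$ for $t>\ell$ and is silent before. Thus $d\,\mathbb EY/dq\ge NT/2$. It also has $\rho_i=1$ and $g_i=2^{D-\ell+1}-1$, so Eq. (11) gives

$${\rm Var}\,Y\le qT\sum_{\ell=0}^DM2^\ell\,4^{D-\ell+1}\le8TN^2/M.$$

The mean of $\hat o$ therefore has slope at least $1/2$, and its variance is at most $\sigma^2+8/(MT)$. Midpoint thresholds discriminate all inputs that differ by at least $4\sqrt{(\sigma^2+8/(MT))/\varepsilon}$. This proves Proposition 4. ∎
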